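\documentclass[pra,aps]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Optimal restart exponents of local heuristics for vertex cover\\
on random graphs of large connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A heuristic which succeeds with probability $e^{-\tau N}$ needs about
$e^{\tau N}$ restarts. We determine the smallest possible exponent
$\tau$ for vertex covers (or independent sets) of the random graph
$G(N,c/N)$, to leading order in the large fixed connectivity $c$.
Three classes of heuristics are treated: local algorithms of any fixed
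radius; message-passing algorithms with unlimited central computation
which exchange at most $\log_2(N/c)$ bits per edge; and sequential
graph reduction algorithms, such as degree-weighted greedy rules and
generalized leaf removal. In each class, the optimal exponent for an
independent set of size $\beta N\ln c/c$, $1<\beta<2$, is
$[(\beta-1)^2/2+O((\ln c)^{-1/2})]\ln^2c/c$. The same formula with
$\beta=2$ holds for a minimum vertex cover. The optimum is attained by
the random greedy algorithm or its parallel version. This sharpens the
half-optimality theorem of Rahman and Vir\'ag to an asymptotically
exact large-deviation rate which is uniform in the radius.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

For a hard optimization problem one usually has to choose between an
exact search, which takes exponential time, and a fast heuristic,
which returns a suboptimal solution. Random restarts interpolate
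between the two. A randomized heuristic occasionally does much better
than in a typical run. If it reaches a prescribed quality with
probability $e^{-\tau N}$ on an instance of size $N$, then slightly
more than $e^{\tau N}$ independent runs reach this quality reliably.
Montanari and Zecchina \cite{MonZe} and Cocco and Monasson \cite{CoMo}
found that this can be exponentially faster than backtracking.

Vertex covers of random graphs, or their complements, the independent
sets, are a standard test case. At large average degree $c$, the
largest independent sets have about $2N\ln c/c$ vertices \cite{Fr}.
The random greedy algorithm finds half as many \cite{Ga}, and the
question whether this factor can be improved efficiently goes back to
Karp \cite{Ka}. Building on work of Gamarnik and Sudan \cite{GaSu},
Rahman and Vir\'ag \cite{RaVi} proved that no local algorithm improves
it. Corresponding barriers are known for low-degree polynomials
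\cite{Wein} and for online algorithms \cite{GKW}.

Weigt \cite{We} derived rate equations for the typical run of a family
of heuristics guided by vertex degrees. In his outlook he proposed to
study their rare runs, and suggested that a more refined heuristic
would need fewer restarts. This raises a general question: how small
can the restart exponent be made by a good choice of the heuristic?
For the plain greedy algorithm, the large deviations are known
rigorously when the probability is averaged over the graph
\cite{BGJM,Ko}. For a general local algorithm, the theorem of
\cite{RaVi} can be combined with concentration inequalities, but the
resulting exponent tends to zero as the radius grows. This leaves open
that algorithms of large radius reach the optimum with an arbitrarily
small exponent.

We answer the question to leading order in $c$ for three classes of
heuristics, which are defined in section \ref{sec:algo}. They include
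all local algorithms of fixed radius and all heuristics of the family
in \cite{We}. In each class the best exponent for an independent set
of size $\beta N\ln c/c$, $1<\beta<2$, on a typical graph is
\begin{equation}\label{eq:intro}
 \tau=\left[\frac{(\beta-1)^2}{2}
 +O\!\left(\frac1{\sqrt{\ln c}}\right)\right]\frac{\ln^2c}{c}\ .
\end{equation}
It is attained by a greedy algorithm which does not even look at the
degrees. Refinements within these classes can therefore change only
the lower-order terms.

For the greedy algorithm, formula (\ref{eq:intro}) is easy to
interpret. Once $N\ln c/c$ vertices have been chosen, hardly any
choice is left, and the remaining $s=(\beta-1)N\ln c/c$ vertices have
to be independent by luck. This has probability about $e^{-cs^2/2N}$.
The difficulty is that a general algorithm need not choose its
vertices one after the other, and may exchange information for a long
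time before deciding anything. We condition on success, follow the
conditional probability that a vertex ends up in the independent set,
and stop at a time where this probability has become large for just
$N\ln c/c$ of its vertices. Three information inequalities at this
time give the bound.

Some ingredients are borrowed. The counting of edge types in section
\ref{sec:one} is the one behind Bowen's $f$-invariant \cite{Bow}, the
large-deviation theory of Bordenave and Caputo \cite{BoCa}, and the
entropy inequalities of Backhausz and Szegedy \cite{BaSz}. The passage
from a conditioned law to one coordinate follows Csisz\'ar \cite{Cs}.
Following a conditional mutual information along a conversation is a
device from secret key agreement \cite{Ma,AhCs}. The amplification in
section \ref{sec:three} was suggested by the use of many copies of the
independent set in \cite{RaVi}, whose theorem is not used in the proof.

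Section \ref{sec:model} defines the algorithms and states the theorem.
Section \ref{sec:dynamics} develops general inequalities for the flow
of information, and section \ref{sec:exponent} applies them to
message-passing and local algorithms. Sequential graph reduction is
treated in section \ref{sec:reduction}. Section \ref{sec:greedy} shows
that the greedy algorithm attains the bound, and section
\ref{sec:conclusion} lists what remains open.

\section{Model and algorithms}\label{sec:model}

\subsection{Vertex covers of random graphs}

A vertex cover contains at least one end of every edge. Its vertices
are called {\it covered}, and the {\it uncovered} vertices form an
independent set. We measure the quality of a cover by the size of this
independent set. The largest possible size is denoted by $\alpha(G)$.

In the random graph $G=G(N,c/N)$, each pair of the $N$ vertices is
joined independently with probability $c/N$. The connectivity $c$ is a
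fixed, sufficiently large number, and ``with high probability'' (whp)
refers to $N\to\infty$. We abbreviate
\begin{equation}
 \ell=\ln c\ ,\qquad L=\ell^2/c\ ,\qquad \delta=\ell^{-1/2}\ .
\end{equation}
Constants in $O(\cdot)$ are absolute, and $N$ is always large in terms
of $c$. The binary entropy $\eta(x)=-x\ln x-(1-x)\ln(1-x)$ satisfies
\begin{equation}\label{eq:eta}
 x\ln(1/x)\le\eta(x)\le x\ln(e/x)\le x\ell+1/c\ .
\end{equation}

Frieze \cite{Fr} proved that for every $\varepsilon>0$ there is a
$c_\varepsilon$ such that, for $c_\varepsilon\le c=o(N)$, whp
$\alpha(G)$ differs from $(2N/c)(\ell-\ln\ell-\ln2+1)$ by at most
$\varepsilon N/c$. In particular, for large $c$, whp
\begin{equation}\label{eq:frieze}
 \frac{2N}{c}\,(\ell-\ln\ell)\le\alpha(G)\le\frac{2N}{c}\,\ell\ .
\end{equation}

To describe communication along edges, we give every edge an
independent uniform orientation. Its two ends are called {\it ports},
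a tail ($+$) and a head ($-$). Vertex $v$ has $D_v^+$ tails and
$D_v^-$ heads, which are numbered in uniformly random order.
Orientation and numbering are regarded as part of the instance $G$.

\subsection{Three classes of heuristic algorithms}\label{sec:algo}

{\it Local algorithms.} Every vertex receives an independent uniform
seed in $[0,1]$. Whether $v$ is covered is a measurable function of
the isomorphism class of the ball of radius $r$ around $v$, with its
seeds. The radius and the function are arbitrary and may depend on
$c$, but not on $N$. This is the class studied in \cite{GaSu,RaVi}.

\medskip
{\it Message-passing algorithms.} A central processor knows the
vertices and their ports, but not which tail is joined to which head.
It works in $T$ rounds. For each round it is fixed in advance whether
the tails or the heads {\it listen}. The processor writes a symbol
from a finite alphabet on every port of the other side. The symbols
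travel along the edges, and the processor reads the symbol arriving at
every listening port. The written symbols and the final output are
arbitrary functions of everything read so far and of a random seed.

The $T$ symbols which cross an edge form its {\it word}. The algorithm
{\it has at most $K$ words} if all words belong to a list of size $K$
fixed in advance. For example, an algorithm which sends $B$ bits in
total along each edge has at most $2^B$ words. The algorithm may depend
on $N$, and its computing time is not limited. This class contains
belief propagation at finite precision, combined with arbitrary global
decisions between the rounds. Some bound on $K$ is necessary: with $N$
words, every tail can send the name of its vertex, and the processor
learns the whole graph.

\medskip
{\it Graph reduction algorithms.} The algorithm initially knows the
vertex degrees. It {\it opens} vertices one at a time, and opening a
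vertex reveals its neighbours. It proceeds in steps until all vertices
are open. In each step it opens some vertices and then declares each
of them, irrevocably, covered or uncovered. A vertex may be declared
uncovered only if all its neighbours are open. On graphs of maximal
degree at most $\ln N$, a step may open at most $\sqrt N$ vertices. All
choices are arbitrary functions of the revealed information and of a
random seed.

The procedure heuristic-VC of \cite{We} selects a vertex of current
degree $d$ with weight $w_d$, and decides and removes the ball of
radius $k$ around it. It is a graph reduction algorithm for every
fixed depth $k\ge0$ and all weights. So are the minimum-degree and
maximum-degree rules, and the generalization in \cite{We} of leaf
removal \cite{BaGo}.

\medskip
We need two particular algorithms. In both, all vertices are initially
{\it free}.
\begin{itemize}
\item The {\it greedy algorithm} \cite{Ga} repeatedly uncovers a
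 uniformly chosen free vertex and covers its neighbours; these
 vertices cease to be free. It is the graph reduction algorithm with
 $k=1$ and $w_d=1$.
\item The {\it parallel greedy algorithm} performs sweeps
 $j=0,\dots,\lceil2\ell\rceil-1$. In sweep $j$, every free vertex fires
 independently with probability
 \begin{equation}\label{eq:fire}
  \pi_j=\ell^{-2}\,e^{-(\ell-j)_+}\ .
 \end{equation}
 A firing vertex without a firing neighbour is uncovered. All firing
 vertices and their neighbours cease to be free. Vertices which are
 never uncovered are covered. This is a local algorithm, and also a
 message-passing algorithm with a number of words independent of $N$.
\end{itemize}

\subsection{Restarts and the main result}

For $1\le\beta\le2$ we set the target
\begin{equation}
 s_\beta(G)=\min\{\lceil\beta N\ell/c\rceil,\ \alpha(G)\}\ .
\end{equation}
By (\ref{eq:frieze}), whp the first term is the smaller one if
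$\beta<2$ is fixed and $c$ is large, whereas $\beta=2$ asks for a
minimum vertex cover. Let $p_\beta(G)$ be the probability that a given
algorithm outputs an independent set of at least $s_\beta(G)$
vertices. This probability refers to the seeds only, since all
restarts are run on the same graph.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0$ and $C$ such that the following
holds for all fixed $c\ge c_0$ and $1\le\beta\le2$.

(i) For every local algorithm, every message-passing algorithm with at
most $N/c$ words, and every graph reduction algorithm, whp
\begin{equation}\label{eq:lower}
 -\frac1N\ln p_\beta(G)\ \ge\ \frac{(\beta-1)^2}{2}\,\frac{\ln^2c}{c}
 -C\,\frac{(\ln c)^{3/2}}{c}\ .
\end{equation}

(ii) For the greedy algorithm and for the parallel greedy algorithm,
whp
\begin{equation}\label{eq:upper}
 -\frac1N\ln p_\beta(G)\ \le\ \frac{(\beta-1)^2}{2}\,\frac{\ln^2c}{c}
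 +C\,\frac{\ln c\,\ln\ln c}{c}\ .
\end{equation}
\end{theorem}

The constants do not depend on the radius, the number of rounds, the
depth or the selection weights.

\subsection{Typical graphs}\label{sec:typical}

Let $M$ be the number of edges and $\mu=M/N$. For a vertex set $A$,
let $F(A)$ be the set of vertices outside $A$ with no neighbour in
$A$. We call a graph {\it typical} if it has the following properties.
\begin{itemize}
\item[(T1)] $|2\mu-c|\le1$, the empirical variances of $D^+$ and of
 $D^-$ are at most $c$, and all degrees are at most $\ln N$.
\item[(T2)] $|F(A)|\le2Ne^{-c|A|/N}+3LN$ whenever $|A|\le2N\ell/c$.
\item[(T3)] Every set of at most $N\ell^3/c$ vertices spans fewer than
 $N\ell^7/c$ edges.
\end{itemize}
The graph $G$ is typical whp. Property (T1) is standard, as $D^\pm$
are asymptotically Poissonian with mean $c/2$. For the other two, note
that a binomial variable $X$ of mean at most $\nu$ has
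$\E e^X\le e^{2\nu}$, and hence $\Pr(X\ge2\nu+y)\le e^{-y}$. For (T2)
take $\nu=Ne^{-c|A|/N}$ and $y=3LN$. By (\ref{eq:eta}) there are at
most $e^{N(2L+1/c)}$ sets $A$. For (T3) take $\nu=N\ell^6/2c$ and
$y=N\ell^7/2c$. Here there are at most $e^{N(\ell^4+1)/c}$ sets.

Now consider the {\it multigraph} with $M$ independent edges, each
having a uniform tail vertex and a uniform head vertex. Given all
$D_v^\pm$, its tails and heads are joined by a uniform bijection. Given
only the total degrees, its $2M$ ports are paired uniformly. For
$M\le cN$ it is simple with a probability bounded below in terms of
$c$, and conditioned on this it is distributed as $G$ given $M$. We
shall prove that, in the multigraph and for $1<\beta\le2$,
\begin{equation}\label{eq:annealed}
 \Pr\left(\begin{array}{c}\mbox{the graph is typical and the output is}\\
 \mbox{an independent set of size}\ge\beta N\ell/c\end{array}\right)
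 \le\exp\left\{-\left[\frac{(\beta-1)^2}2-O(\delta)\right]LN\right\}
\end{equation}
for message-passing algorithms with at most $N/c$ words and for graph
reduction algorithms.

This implies (\ref{eq:lower}) for these two classes. Indeed,
conditioning on simplicity costs a factor independent of $N$. Markov's
inequality then gives the bound for the individual graph whp, at the
cost of a factor $e^{N/c}$. Finally, by (\ref{eq:frieze}), the target
$s_\beta(G)$ is whp at least $\beta'N\ell/c$ with
$\beta'=\min\{\beta,2-2\ln\ell/\ell\}=\beta-O(\delta)$. The case
$\beta=1$ is trivial. Local algorithms are reduced to message passing
in section \ref{sec:local}.

\section{The flow of information in a successful run}\label{sec:dynamics}

In this section the numbers $D_v^\pm$ are fixed and satisfy (T1), and
tails and heads are joined by a uniform bijection.

\subsection{Reduction to a single vertex}\label{sec:one}

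We describe a run as seen from one vertex. A {\it one-vertex process}
consists of the following objects on a finite probability space with
law $Q$ and filtration $\F_0\subset\dots\subset\F_T$:
\begin{itemize}
\item $\F_0$-measurable numbers $D^+$ of tails and $D^-$ of heads, each
 with mean $\mu$ and variance at most $c$;
\item a fixed listening side for each round, and a word
 $h^i=(h^i_1,\dots,h^i_T)$ for each port $i$, where $h^i_t$ is
 $\F_t$-measurable if $i$ listens in round $t$, and
 $\F_{t-1}$-measurable otherwise;
\item an $\F_T$-measurable output $Y\in\{0,1\}$, where $1$ means
 uncovered.
\end{itemize}
Two conditions express that the words come from edges and that the
output is an independent set:
\begin{itemize}
\item[(a)] There is one law $q$ on words such that
 $\E\sum_{i\in\pm}\one(h^i=h)=\mu\,q(h)$ for both signs and all $h$.
\item[(b)] No word occurs with positive probability both on a tail
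 together with $Y=1$ and on a head together with $Y=1$.
\end{itemize}
Let $B_t$ be the list of symbols heard in round $t$, and write
$h_{<t}=(h_1,\dots,h_{t-1})$. The {\it cost} of the process is
\begin{equation}\label{eq:cost}
 J=\sum_{t=1}^Tj_t\ ,\qquad
 j_t=\E\ln\frac{Q(B_t\,|\,\F_{t-1})}
 {\prod_{i\ {\rm listening}}q(h^i_t\,|\,h^i_{<t})}\ \ge\ 0\ .
\end{equation}
It measures how far the incoming symbols are from independent samples
of their own average statistics.

\begin{lemma}\label{lem:one}
Suppose that a message-passing algorithm with at most $N/c$ words
outputs an independent set of at least $s$ vertices with probability
$P>0$. Then there is a one-vertex process with $\E Y=s/N$ and
\begin{equation}\label{eq:JP}
 J\le-\frac1N\ln P+O(\ell/c)\ .
\end{equation}
\end{lemma}

\begin{pf}
Fix a seed for which the success probability is at least $P$, so that
the algorithm is deterministic. Let it discard uncovered vertices in
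excess of $s$. Append two rounds in which the outputs are sent along
all edges in both directions. There are now at most
$K=\lfloor4N/c\rfloor$ words.

The histogram of the $M$ edge words takes at most
$\Lambda=\binom{M+K}{K}$ values, and $\ln\Lambda=O(N\ell/c)$. Choose a
histogram $M_h=Mq(h)$ which occurs together with success with
probability at least $P/\Lambda$. Let $Q$ be the law of the run
conditioned on this event.

Let $Z_t$ be the array of all symbols read in round $t$. The record
$Z=(Z_1,\dots,Z_T)$ determines the word of every port. A bijection
produces a given record if and only if it joins only ports with equal
words; the ``if'' part follows by induction on the rounds. A record
with the chosen histogram therefore has unconditioned probability
\begin{equation}
 \frac{\prod_hM_h!}{M!}\ \le\ \Lambda\prod_hq(h)^{M_h}
 \ =\ \Lambda\prod_t\ \prod_{i\ {\rm listening}}q(h^i_t\,|\,h^i_{<t})\ .
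\end{equation}
The inequality holds because $(M_h)$ is a most likely histogram of $M$
independent samples from $q$, and so has probability at least
$1/\Lambda$. In the last product, which runs over the ports of all
vertices, each symbol is assigned to the port which hears it.

Conditioning multiplies the probability of a record by at most
$\Lambda/P$. Taking logarithms and averaging over $Q$, we obtain
\begin{equation}\label{eq:global}
 \sum_t\E\ln\frac{Q(Z_t\,|\,Z_{<t})}
 {\prod_{i\ {\rm listening}}q(h^i_t\,|\,h^i_{<t})}
 \ \le\ \ln\frac{\Lambda^2}{P}\ .
\end{equation}
Now pick a uniform vertex $v$, independently of the run. Take its
ports and its output, and set $\F_t=\sigma(v,Z_1,\dots,Z_t)$.
Condition (a) holds because the histogram is fixed. Condition (b)
holds because each word contains the outputs at both ends of its edge.
Given $Z_{<t}$, the denominator in (\ref{eq:global}) is a product law
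over the vertices. The relative entropy with respect to a product law
is at least the sum of the relative entropies of the marginals. Hence
the $t$th term of (\ref{eq:global}) is at least $Nj_t$.
\end{pf}

\subsection{The balance on an edge}\label{sec:balance}

Let $U$ be a binary random variable on the probability space of a
one-vertex process. It may involve additional randomness. Define
\begin{equation}\label{eq:qpm}
 q^\pm(h,u)=\frac1\mu\,\E\sum_{i\in\pm}\one(h^i=h,\ U=u)\ ,\qquad
 \Delta_t(U)=H(U|\F_{t-1})-H(U|\F_t)\ ,
\end{equation}
where $H$ is the Shannon entropy. Thus $q^\pm$ is the joint law of the
word and of $U$ as seen from a tail or a head, and $\Delta_t(U)$ is the
information on $U$ gained in round $t$.

Given two such variables $U$ and $W$, an {\it edge coupling up to time
$t$} is any joint law of $(h_{\le t},U,W)$ in which $(h_{\le t},U)$ is
distributed as seen from a tail and $(h_{\le t},W)$ as seen from a
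head. For such a coupling we consider the conditional mutual
informations
\begin{equation}
 C_n=I(U;W\,|\,h_{\le n})\ ,\qquad 0\le n\le t\ .
\end{equation}
The next lemma says that $C_n$ can only decrease if the listener gains
information, or if the round has a cost.

\begin{lemma}\label{lem:balance}
For $1\le n\le t$,
\begin{equation}\label{eq:balance}
 \mu\,(C_{n-1}-C_n)\ \le\ j_n+
 \begin{cases}\Delta_n(U)&\mbox{if the tails listen in round }n,\\
 \Delta_n(W)&\mbox{if the heads listen in round }n.\end{cases}
\end{equation}
\end{lemma}

\begin{pf}
By symmetry, suppose that the tails listen. The chain rule gives
\[
 C_{n-1}\le I(U;W,h_n\,|\,h_{<n})=I(U;h_n\,|\,h_{<n})+C_n\ .
\]
Since $B_n$ is $\F_n$-measurable, $\Delta_n(U)\ge I(U;B_n|\F_{n-1})$.
Therefore
\begin{align*}
 j_n+\Delta_n(U)
 &\ge\E\ln\frac{Q(B_n\,|\,\F_{n-1},U)}{\prod_{i\in+}q(h^i_n|h^i_{<n})}\\
 &\ge\E\sum_{i\in+}\ln\frac{q^+(h^i_n\,|\,h^i_{<n},U)}{q(h^i_n|h^i_{<n})}
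 \ =\ \mu\,I(U;h_n\,|\,h_{<n})\ .
\end{align*}
The second inequality is the non-negativity of relative entropy: given
$\F_{n-1}$ and $U$, the product of the laws $q^+(\cdot|h^i_{<n},U)$ is a
probability law for $B_n$. The last equality follows from
(\ref{eq:qpm}) and (a).
\end{pf}

We shall mostly use couplings in which $U=1$ and $W=1$ exclude each
other. The mutual information of two disjoint events of probabilities
$a$ and $b$ is
\begin{align}
 \psi(a,b)&=(1-a-b)\ln(1-a-b)-(1-a)\ln(1-a)-(1-b)\ln(1-b)\nonumber\\
 &=\int_0^a\!\!\int_0^b\frac{dy\,dx}{1-x-y}\ \ge\ ab\ .\label{eq:psi}
\end{align}

\section{The exponent of message-passing and local algorithms}
\label{sec:exponent}

\begin{proposition}\label{prop:cost}
Let $|2\mu-c|\le1$ and $1<\beta\le3$. Every one-vertex process with
$\E Y=\beta\ell/c$ has cost
\[
 J\ge\left[\frac{(\beta-1)^2}{2}-O(\delta)\right]L\ .
\]
\end{proposition}

Together with Lemma \ref{lem:one} for $s=\lceil\beta N\ell/c\rceil$, this
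proves (\ref{eq:annealed}) for message-passing algorithms. The proof
occupies the next three subsections. We write $\gamma=\beta-1$ and
$\rho=\beta\ell/c$, and we may assume $J\le2L$.

\subsection{Undecided vertices}

For a given time $t$, put
\begin{equation}
 m=\E[Y|\F_t]\ ,\qquad \tilde m=m\,\one(m\le\ell^{-2})\ ,\qquad
 u_t=\E\tilde m\ .
\end{equation}
Thus $u_t$ is the density of the part of the final independent set
which is still {\it undecided} at time $t$. The other part carries
little entropy, since (\ref{eq:eta}) gives
\begin{equation}\label{eq:decided}
 \E\,\eta(m)\one(m>\ell^{-2})\le\rho\ln(e\ell^2)=O(\delta L)\ .
\end{equation}

Let $a^\pm$ and $b^\pm$ be the conditional means of $m$ and of
$\tilde m$ given $h_{\le t}$, as seen from a tail or a head. Explicitly,
\[
 a^\pm(h_{\le t})=\frac{\E\big[m\sum_{i\in\pm}\one(h^i_{\le t}=h_{\le t})\big]}
 {\mu\,q(h_{\le t})}\ ,
\]
and likewise for $b^\pm$. Clearly $b^\pm\le\min\{a^\pm,\ell^{-2}\}$. In
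the formula for $a^\pm$ we may replace $m$ by $Y$.

We write $\la\cdot\ra$ for averages over $q$. For any $X\in[0,1]$ with
$\E X\le\rho$, the Cauchy--Schwarz inequality gives
$|\E[D^\pm X]/\mu-\E X|\le\sqrt{c\rho}/\mu=O(\delta\ell/c)$. Hence
\begin{equation}\label{eq:means}
 \la a^\pm\ra=\rho+O(\delta\ell/c)\ ,\qquad
 \la b^\pm\ra=u_t+O(\delta\ell/c)\ .
\end{equation}

Our first application of Lemma \ref{lem:balance} concerns the rounds
after $t$. Take $Y$ at both ends of the edge, and make the two copies
conditionally independent given the complete word. Then $C_T=0$. By
(b) the copies are never both $1$. It follows that $a^++a^-\le1$ and
$C_t=\la\psi(a^+,a^-)\ra$. Summing (\ref{eq:balance}) over $t<n\le T$
yields
\begin{equation}\label{eq:first}
 J\ \ge\ \mu\,\la\psi(a^+,a^-)\ra-\E\,\eta(m)\ .
\end{equation}

\subsection{The choice of the time}

Suppose first that $u_0<\gamma\ell/c$, and take $t=0$. By
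(\ref{eq:decided}), concavity and (\ref{eq:eta}),
\[
 \E\eta(m)\le\eta(u_0)+O(\delta L)\le[\gamma+O(\delta)]L\ .
\]
At time $0$ the $a^\pm$ are constants. Equations (\ref{eq:psi}),
(\ref{eq:means}) and (\ref{eq:first}) then give
$J\ge[\beta^2/2-\gamma-O(\delta)]L$. This is more than claimed, because
$\beta^2/2-\gamma=(\gamma^2+1)/2$.

Otherwise, since $u_T=0$, there is a round $n$ with
$u_{n-1}\ge\gamma\ell/c>u_n$. Choose $w\in[0,1]$ with
\[
 w\,u_n+(1-w)\,u_{n-1}=\gamma\ell/c\ .
\]
We split round $n$ so that this value is attained. Say that the heads
listen in round $n$. Give the vertex a coin $\xi$ and each of its
tails a coin $\xi^i$. All coins equal $1$ with probability $w$ and $0$
otherwise, independently of each other and of the process. The coin of
a head is defined to be $\xi$. Now modify the process as follows.
\begin{itemize}
\item Add $\xi$ to $\F_0$. Insert a preliminary round in which every
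 head sends $\xi$ and tail $i$ hears $\xi^i$. From then on, all coins
 belong to the filtration.
\item Replace round $n$ by two rounds. A port with coin $1$ carries
 $h^i_n$ and then a blank. A port with coin $0$ carries a blank and
 then $h^i_n$.
\item Between these two rounds, the available information consists of
 the coins together with $\F_n$ if $\xi=1$, and together with
 $\F_{n-1}$ if $\xi=0$.
\end{itemize}
This is again a one-vertex process. Seen from either side, the new
word consists of an old word and an independent coin, so (a) and (b)
still hold. The preliminary round has cost $0$, and the two parts of
round $n$ have costs $wj_n$ and $(1-w)j_n$. All other costs are
unchanged, and so is $J$. At the intermediate time, the undecided
density is $wu_n+(1-w)u_{n-1}$.

We may therefore fix a time $t$ with
\begin{equation}\label{eq:time}
 u_t=\gamma\ell/c\ .
\end{equation}

\subsection{Amplifying the undecided part}\label{sec:three}

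It remains to bound the right-hand side of (\ref{eq:first}), using the
rounds up to $t$. Put $\lambda=1-1/\ell$. With additional randomness,
define binary variables $U$ and $W$ by
\begin{equation}
 Q(U=1|\F_T)=\ell\,\tilde m\ ,\qquad Q(W=1|\F_T)=\lambda\,m\ .
\end{equation}
The variable $U$ imitates the undecided part of the independent set,
enlarged by a factor $\ell$. By (\ref{eq:eta}) and (\ref{eq:time}),
\begin{align}
 \sum_{n\le t}\Delta_n(U)&\le\eta(\ell u_t)-\E\,\eta(\ell\tilde m)
 \le\ell\gamma L+1/c-\E\,\eta(\ell\tilde m)\ ,\label{eq:budgetU}\\
 \sum_{n\le t}\Delta_n(W)&\le\eta(\lambda\rho)=O(L)\ .\label{eq:budgetW}
\end{align}

\subsubsection{The undecided part against the whole set}

Place $U$ at the tail and $W$ at the head. Given $h_{\le t}$, they equal
$1$ with probabilities $\ell b^+\le1/\ell$ and $\lambda a^-\le1-1/\ell$.
We can thus couple them so that they are never both $1$. Then
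\[
 C_0=\psi(\ell\la b^+\ra,\lambda\la a^-\ra)\ge\ell\lambda\la b^+\ra\la a^-\ra\ ,
 \qquad C_t=\la\psi(\ell b^+,\lambda a^-)\ra\ .
\]
For $x\le\ell^{-2}$ we have $1-\ell x-\lambda y\ge\lambda(1-x-y)$. A
change of variables in (\ref{eq:psi}) therefore gives
\[
 \psi(\ell b^+,\lambda a^-)
 =\int_0^{b^+}\!\!\int_0^{a^-}\frac{\ell\lambda\,dy\,dx}{1-\ell x-\lambda y}
 \le\ell\,\psi(b^+,a^-)\ .
\]
Sum (\ref{eq:balance}) over $n\le t$. Do the same with $W$ at the tail
and $U$ at the head, and add the two results. Each round then
contributes $2j_n+\Delta_n(U)+\Delta_n(W)$. After division by $\ell$,
\begin{align}
 \mu\,\la\psi(b^+,a^-)+\psi(a^+,b^-)\ra
 &\ge\mu\lambda\big(\la b^+\ra\la a^-\ra+\la a^+\ra\la b^-\ra\big)
 -\frac1\ell\Big[2J+\sum_{n\le t}\big(\Delta_n(U)+\Delta_n(W)\big)\Big]
 \nonumber\\
 &\ge[\gamma\beta-\gamma-O(\delta)]\,L+\frac1\ell\,\E\,\eta(\ell\tilde m)\ .
 \label{eq:second}
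\end{align}
Here we used (\ref{eq:means}), (\ref{eq:budgetU}), (\ref{eq:budgetW})
and $J\le2L$. The amplification has made both the cost and the
information on $W$ negligible.

\subsubsection{The undecided part against itself}

Now place $U$ at both ends, and make the two copies conditionally
independent given $h_{\le t}$. Then $C_t=0$, and Lemma
\ref{lem:balance} with (\ref{eq:budgetU}) gives $\mu C_0=O(\ell L)$.

The relative entropy of a law $P$ with respect to $P'$ is at least
$\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. We apply this to $C_0$, and keep
only the outcome where both copies are $1$:
\[
 \ell^2\Big(\sqrt{\la b^+b^-\ra}-\sqrt{\la b^+\ra\la b^-\ra}\Big)^2
 \le C_0=O(\ell^3/c^2)\ .
\]
By (\ref{eq:means}) and (\ref{eq:time}) it follows that
$\sqrt{\la b^+b^-\ra}\le[\gamma+O(\delta)]\ell/c$. Since
$b^\pm\le\ell^{-2}$, we have $\psi(b^+,b^-)\le b^+b^-/(1-2\ell^{-2})$, and
so
\begin{equation}\label{eq:third}
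 \mu\,\la\psi(b^+,b^-)\ra\le[\gamma^2/2+O(\delta)]\,L\ .
\end{equation}

\subsubsection{Combining the three inequalities}

The rectangle $[0,a^+]\times[0,a^-]$ contains the union of
$[0,b^+]\times[0,a^-]$ and $[0,a^+]\times[0,b^-]$. As the integrand in
(\ref{eq:psi}) is positive,
\[
 \psi(a^+,a^-)\ge\psi(b^+,a^-)+\psi(a^+,b^-)-\psi(b^+,b^-)\ .
\]
Inserting (\ref{eq:second}) and (\ref{eq:third}) into (\ref{eq:first}),
we find
\begin{equation}
 J\ge\left[\gamma\beta-\gamma-\frac{\gamma^2}2-O(\delta)\right]L
 -\E\left[\eta(m)-\frac1\ell\,\eta(\ell\tilde m)\right]\ .
\end{equation}
On the event $m\le\ell^{-2}$, the last bracket is at most
$m\ln(e\ell)$ by (\ref{eq:eta}). On the complementary event we use
(\ref{eq:decided}). The expectation is thus at most $O(\delta L)$.
Finally, $\gamma\beta-\gamma-\gamma^2/2=\gamma^2/2$. This proves
Proposition \ref{prop:cost}. \hfill$\square$

\subsection{Local algorithms}\label{sec:local}

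A local algorithm may use real seeds and unbounded degrees. We
approximate it by message passing, accurately enough to preserve
exponentially small probabilities.

\begin{lemma}\label{lem:local}
For every local algorithm there is a message-passing algorithm, with a
number of words independent of $N$, such that whp $G$ has the following
property. Except with probability $e^{-N}$ over the seeds, whenever the
local algorithm outputs an independent set $S$, the message-passing
algorithm outputs an independent set of size at least $|S|-3N/c$.
\end{lemma}

\begin{pf}
Choose $d_*$ such that whp at most $N/c$ vertices lie within distance
$r$ of a vertex of degree above $d_*$. These vertices are detected by
flags and are covered. There are finitely many rooted trees of depth
at most $r$ with degrees at most $d_*$. For any $\varepsilon>0$, the
decision rule on each of them agrees, with probability at least
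$1-\varepsilon$, with a function of finitely many binary digits of the
seeds.

In a bounded number of rounds with a bounded alphabet, every
unflagged vertex learns its ball, unfolded into a tree, together with
these digits. It then applies the approximate rule. Whp the balls of
all but $o(N)$ vertices are trees already.

The unflagged vertices whose balls are trees can be divided into
$\chi$ classes, such that the balls within a class are disjoint. The
number $\chi$ depends only on $r$ and $d_*$. Within a class, the errors
of the approximate rule are independent. The probability of more than
$E=N/(c(d_*+1))$ errors is therefore at most
$\chi\,2^N\varepsilon^{E/\chi}$. This is below $e^{-N}$ if $\varepsilon$
is small enough.

In two last rounds, cover both ends of every edge which has two
uncovered ends. The result is an independent set. Each unflagged vertex
with a wrong decision causes the loss of at most $d_*+1$ vertices of
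$S$. The total loss is at most $N/c+N/c+o(N)$.
\end{pf}

A loss of $3N/c$ vertices changes $\beta$ by $3/\ell$, and $e^{-N}$ is
negligible compared with $e^{-LN}$. The bound for message passing thus
implies (\ref{eq:lower}) for local algorithms. The radius influences
only how large $N$ has to be.

\section{The exponent of graph reduction algorithms}\label{sec:reduction}

A graph reduction algorithm eventually sees every edge, so it is not
covered by the previous section. On the other hand its decisions are
irrevocable, and the interpretation given in the introduction can be
made into a direct proof of (\ref{eq:annealed}).

We ignore the orientation and fix the total degrees. By (T1) we may
assume that their mean $2\mu$ is within $1$ of $c$ and that their
variance is at most $4c$. The uniform pairing is generated during the
run. When a vertex is opened, its unpaired ports are joined, one after
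the other, to uniformly chosen unpaired ports.

Put $\gamma=\beta-1$. We may assume $\gamma\ge\ell^{-1/4}$, since
otherwise (\ref{eq:annealed}) is trivial. We stop the run at the moment
when exactly
\[
 M'=\lceil N\ell^8/c\rceil
\]
pairs remain to be formed. Let $R$ be the set of vertices whose opening
has not begun, and let $s=\lfloor(\gamma\ell-1)N/c\rfloor$.

\subsection{What remains to be found}

Suppose that the graph is typical. All but at most $\ln N$ of the $M'$
remaining edges lie within $R$. By (T3), $|R|>N\ell^3/c$.

Let $A$ be the set of vertices uncovered in the completed steps. Their
neighbours are open, so $R\subset F(A)$. If $|A|\ge N\ell/c$, then (T2),
applied to a subset of $A$ of size $\lceil N\ell/c\rceil$, would give
$|R|\le2N/c+3LN<N\ell^3/c$. Hence $|A|<N\ell/c$. The current step
contains at most $\sqrt N$ vertices. On a typical graph, the run can
therefore succeed only if $R$ contains an independent set of size $s$.

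\subsection{Degrees in the remaining graph}

Fix a set $S$ of $s$ vertices, and let $X_0$ be its total degree. By
the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:vol}
 X_0\ge V:=2\mu s-\sqrt{4cNs}=[\gamma+O(\delta)]\,\ell N\ ,
\end{equation}
and in particular $V\ge2N$. Let $X$ be the current number of unpaired
ports of $S$. Suppose that $i$ pairs remain to be formed and that no
vertex of $S$ has been opened. Then the next pairing reduces $X$ by one
with probability $\kappa_iX$, where $\kappa_i=1/(2i-1)$. For $0<y<1$, the
new value $X'$ satisfies
\[
 \E(1-y)^{X'}=(1-y)^X\Big(1+X\frac{\kappa_iy}{1-y}\Big)
 \le\big(1-(1-\kappa_i)y\big)^X\ .
\]
Let $X_S$ be the value of $X$ at the stopping moment. Iteration gives
\begin{equation}\label{eq:mgf}
 \E\big[\one(S\subset R)\,(1-y)^{X_S}\big]\le(1-xy)^{X_0}\le e^{-xyV}\ ,
 \qquad x=\prod_{i=M'+1}^M\frac{2i-2}{2i-1}\ .
\end{equation}
Since $\frac{2i-2}{2i-1}\ge\frac{2i-3}{2i-2}$, we have
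\begin{equation}\label{eq:x}
 x^2\ge\frac{2M'-1}{2M-1}\ ,\qquad\mbox{and so}\qquad x\ge\ell^4/c\ .
\end{equation}
Put $X_*=(1-\delta)xV$. Markov's inequality in (\ref{eq:mgf}), with
$y=\delta$, yields
\[
 \Pr(S\subset R,\ X_S<X_*)\le e^{-\delta^2xV/2}\le e^{-N\ell^3/c}\ .
\]
There are at most $e^{N(L+1/c)}$ sets $S$. Hence, except with
probability $e^{-LN}$,
\begin{equation}\label{eq:good}
 X_S\ge X_*\qquad\mbox{for all }S\subset R\mbox{ with }|S|=s\ .
\end{equation}

\subsection{Independent sets in the remaining graph}

Condition on a history up to the stopping moment for which
(\ref{eq:good}) holds. Only $2M'$ ports are unpaired, so
$\lfloor|R|/s\rfloor\le2M'/X_*=O(\ell^4)$. The number of subsets of $R$ of
size $s$ is therefore at most $(e|R|/s)^s\le e^{O(\delta LN)}$.

The remaining ports are paired uniformly. For a given subset $S$, pair
its ports first. If the first $i$ of them have been joined to ports
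outside $S$, the next one is joined within $S$ with probability at
least $(X_S-1-i)/2M'$. So $S$ is independent with probability at most
\[
 \exp\left\{-\frac{X_*(X_*-1)}{4M'}\right\}
 \le\exp\left\{-[1-O(\delta)]\frac{V^2}{4M}\right\}
 \le\exp\left\{-\left[\frac{\gamma^2}2-O(\delta)\right]LN\right\}\ ,
\]
by (\ref{eq:x}) and (\ref{eq:vol}). A union bound over $S$ proves
(\ref{eq:annealed}). This completes the proof of Theorem
\ref{thm:main}(i).

\section{The greedy algorithm attains the bound}\label{sec:greedy}

We show that each independent set of the required size is reached with
probability at least about $e^{-LN/2}$, and then count these sets.
Throughout this section $s=s_\beta(G)$, so that whp
$N\ell/c\le s\le2N\ell/c$. We abbreviate $L'=\ell\ln\ell/c$.

\subsection{The probability of a given independent set}

Let $G$ be typical and let $S$ be an independent set of size $s$. By
(T2), every $A\subset S$ satisfies
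\begin{equation}\label{eq:free}
 |F(A)|\le\frac Nc\,5\ell^2\,e^{(\ell-c|A|/N)_+}\ .
\end{equation}
If the greedy algorithm has so far chosen $j$ vertices of $S$ and no
others, the other $s-j$ vertices of $S$ are free. Its first $s$ choices
thus form the set $S$ with probability at least
\begin{equation}\label{eq:hit}
 \prod_{j<s}\frac{s-j}{(N/c)\,5\ell^2\,e^{(\ell-cj/N)_+}}
 \ \ge\ \exp\{-[L/2+O(L')]N\}\ .
\end{equation}
Here we used $s!\ge(s/e)^s\ge(N/c)^s$ and
$\sum_j(\ell-cj/N)_+\le\ell+LN/2$.

For the parallel greedy algorithm, divide $S$ into blocks
$S_0,\dots,S_{n-1}$ of size $\lceil N/c\rceil$, the last one possibly
smaller. Then $n\le\lceil2\ell\rceil$. Consider the event that exactly
the vertices of $S_j$ fire in sweep $j$, for all $j<n$. If this has
happened before sweep $j$, then by (\ref{eq:fire}) and (\ref{eq:free})
at most $5N/(c\pi_j)$ vertices are free in that sweep. Since
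$1-\pi_j\ge e^{-2\pi_j}$, the event has probability at least
\[
 \prod_{j<n}\pi_j^{|S_j|}\,e^{-10N/c}\ \ge\ \exp\{-[L/2+O(L')]N\}\ ,
\]
where we used $\sum_j(\ell-j)_+\le\ell+\ell^2/2$.

For both algorithms, these events imply success, and they are disjoint
for different $S$. If ${\cal N}_s$ is the number of independent sets of
size $s$, then
\begin{equation}\label{eq:sum}
 p_\beta(G)\ge{\cal N}_s\,\exp\{-[L/2+O(L')]N\}\ .
\end{equation}

\subsection{The number of independent sets}

Theorem \ref{thm:main}(ii) follows from (\ref{eq:sum}) and the next
lemma. Finer estimates of this kind are given in \cite{CoEf}. We
include a short proof, which counts by a random descent in the manner
of Knuth \cite{Kn}.

\begin{lemma}
Whp, $\ N^{-1}\ln{\cal N}_s\ge[1-(\beta-1)^2]\,L/2-O(L')$.
\end{lemma}

\begin{pf}
Put $z=(2-\beta)\ell-4\ln\ell$. If $z\le0$, the claim follows from
${\cal N}_s\ge1$. Otherwise run the greedy algorithm for
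$n=\lfloor zN/c\rfloor$ steps.

The number $f_j$ of free vertices is a Markov chain, in which $f_{j+1}$
is binomial with parameters $f_j-1$ and $1-c/N$. By the differential
equation method \cite{Wo}, whp
\[
 f_j/N=(1+1/c)\,e^{-cj/N}-1/c+o(1)
\]
uniformly in $j\le n$. This is the solution of the depth-one rate
equation with constant weights in \cite{We}. Since
$e^{-z}\ge\ell^4/c$, it follows that whp $f_j\ge\frac12Ne^{-cj/N}$ for
all $j\le n$.

The edges between free vertices have not been examined. The first
$\lceil Ne^{-z}/2\rceil$ free vertices thus span a random graph whose
connectivity tends to $e^{\ell-z}/2$, a number between $\ell^4/2$ and
$c$. We apply (\ref{eq:frieze}) to this graph. Whp the $n$ chosen
vertices extend to an independent set of size at least
\[
 \frac Nc\,\big[z+2(\ell-z-\ln2-\ln\ell)\big]-o(N)
 =\frac Nc\,\big[\beta\ell+2\ln(\ell/2)\big]-o(N)\ >\ s\ .
\]

Call a sequence of $n$ choices good if it satisfies the lower bounds on
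$f_j$ and extends to an independent set of size $s$. Whp $G$ is such
that the good sequences have total probability at least $1/2$. Each of
them has probability $\prod_{j<n}1/f_j\le\prod_{j<n}2e^{cj/N}/N$. A set
of size $s$ contains at most $s^n$ sequences. Therefore
\[
 \frac1N\ln{\cal N}_s\ge\frac1N\ln\Big(\frac12\prod_{j<n}\frac{Ne^{-cj/N}}{2s}\Big)
 \ge\frac{\ell^2-(\ell-z)^2}{2c}-O(L')\ .
\]
The claim follows from $\ell-z=(\beta-1)\ell+4\ln\ell$.
\end{pf}

\section{Summary and outlook}\label{sec:conclusion}

We have determined how many restarts a heuristic needs in order to pass
the greedy threshold on random graphs of large connectivity. For local
algorithms, message passing with at most $N/c$ words, and graph
reduction, the optimal exponent is $(\beta-1)^2\ln^2c/2c$ to leading
order. In particular, with the best heuristic of any of these classes,
a minimum vertex cover takes
$\exp\{[1/2+O((\ln c)^{-1/2})]N\ln^2c/c\}$ restarts.

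The bound (\ref{eq:annealed}) is uniform over the message-passing and
graph reduction algorithms considered. By a union bound, the same
number of runs is needed if a different algorithm of these classes is
used in every run, provided the list is fixed before the graph is
drawn.

Several questions remain open.
\begin{itemize}
\item The theorem gives no information at small connectivity, for
 example near the leaf-removal threshold $c=e$. Degree weights may
 reduce the exponent considerably there, as suggested in \cite{We}. At
 large $c$ they may affect the second-order term, on which
 (\ref{eq:lower}) and (\ref{eq:upper}) do not agree.
\item Backtracking, and population methods which copy promising runs,
 let one run depend on what other runs have learned about the graph.
 They are not covered. Neither are sequential rules which inspect the
 neighbourhoods of many vertices without deciding them.
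\item The arguments of section \ref{sec:dynamics} use independent sets
 only through the output $Y$ and condition (b). They may also lead to
 sharp restart exponents for graph colouring and satisfiability.
\end{itemize}

\end{document}
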